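# False Discovery Rate Control for Measurement Error Data in Proportional Dimension: Oracle Power above $\sqrt d$ Active Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study variable selection in partially linear models with $d$ covariates measured with additive error. The error covariance is known, or two replicates are observed. The covariate distribution is unknown, apart from a sub-Gaussian bound and a lower bound on the eigenvalues, and the baseline function has a known Lipschitz bound. We construct a procedure that chooses among candidate models produced by any algorithm and controls the false discovery rate in finite samples, with no sparsity assumption. Suppose further that $d$ is proportional to $n$, possibly larger than $n$, that $s\ge d^{1/2+\gamma}$ variables are active, and that their coefficients exceed an arbitrarily small multiple of $\{\log(ed/s)/n\}^{1/2}$. Among polynomially many candidates, the procedure then asymptotically matches the power of an oracle that knows the true model and works at any smaller level. Conversely, let $s\le d^{1/2-\gamma}$ and let the reliability be a sufficiently small constant. Then every procedure valid at level $q$ returns the empty model with probability at least $1-2q-o(1)$ in some normal model whose support can be recovered exactly.

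*Key Words and Phrases:* Corrected score; False discovery rate; Oracle property; Partially linear model; Polynomial approximation; Variable selection

*Short title:* False Discoveries for Measurement Error Data

## 1 Introduction

An error in one covariate can make other covariates look important. Consider the partially linear measurement error model
$$Y=\nu(Z)+X^{T}\beta+\varepsilon,\qquad W=X+U, \tag{1}$$
where $X\in\mathbb R^d$ is unobserved and $U$ has covariance $\Sigma_{uu}$, possibly singular. For a simple example, let $X_1,X_2$ have unit variances and correlation $\rho$. Let only $X_1$ be active, and let only $X_1$ be measured with error, of variance $\sigma^2$. In the regression on the observed variables, $X_2$ receives the coefficient $\beta_1\rho\sigma^2/(1+\sigma^2-\rho^2)$. A multiple testing procedure applied directly to $(W,Y)$ therefore tests the wrong hypotheses.

Liang and Li, in the manuscript that motivates this paper, removed this bias by penalizing a corrected least squares criterion, and proved an oracle property for fixed $d$. Ma and Li (2010) allowed $d^5/n\to0$. Sparse estimation with $d>n$ was studied by Loh and Wainwright (2012), Belloni, Rosenbaum and Tsybakov (2017), and Datta and Zou (2017). When there are many moderate effects, however, exact recovery is out of reach. The question is then how many of the selected variables are false, and whether the false discovery rate (FDR; Benjamini and Hochberg, 1995) can be controlled.

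Existing answers need substantial side information, even without measurement error. Fixed-design knockoffs (Barber and Candès, 2015) need the true design and $d\le n$. Model-X knockoffs need the covariate distribution (Candès et al., 2018), or a parametric family with enough observations (Huang and Janson, 2020). Debiasing with an unknown, unstructured covariance needs fewer than about $\sqrt n$ active variables; see Javanmard and Javadi (2019) and, for measurement error data, Belloni, Chernozhukov and Kaul (2017) and Li, Li and Ma (2021). Data splitting in high dimensions relies on a screening step that retains all active variables (Wasserman and Roeder, 2009; Dai et al., 2023). Su, Bogdan and Candès (2017) and Weinstein, Barber and Candès (2017) studied oracle benchmarks with a positive fraction of active variables, for independent normal covariates. For $d>n$ without sparsity, Lu (2026) found the minimax rate for a single linear functional of $\beta$. Its exponent deteriorates with $d/n$ and the condition number, so testing the coefficients one at a time cannot reach signals of order $n^{-1/2}$.

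We show that the false selections can nevertheless be counted. Under known tail, eigenvalue and smoothness bounds, a vanishing fraction of the sample yields a valid upper bound on their number in every candidate model (Theorem 1). Suppose that $d$ is proportional to $n$, at least $d^{1/2+\gamma}$ variables are active, and a weak signal condition holds. The bound is then sharp enough to match an oracle (Theorem 2). This covers linear sparsity with coefficients of order $n^{-1/2}$, at every fixed ratio $d/n$ and every fixed reliability. To our knowledge the result is new for $d>n$ even when $\Sigma_{uu}=0$. Theorem 3 shows that the exponent $1/2$ cannot be lowered in a statement that covers every fixed reliability.

Several ingredients are borrowed. Kong and Valiant (2018) used unbiased estimates of polynomials in an unknown covariance in place of its inverse. Counting zero means through a smooth surrogate follows Jin (2008) and Carpentier and Verzelen (2019). Unbiased estimation of polynomial approximants follows Cai and Low (2011) and their predecessors. The accuracy $\sqrt d/n$ for a squared norm is familiar from Ingster, Tsybakov and Verzelen (2010).

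Section 2 presents the procedure and its sampling properties. Section 3 gives the lower bound, and Section 4 discusses limitations. Regularity conditions and proofs are collected in the Appendix.

## 2 Variable selection

For $R\subset\{1,\dots,d\}$, put $\mathrm{FP}(R)=\#\{j\in R:\beta_j=0\}$ and $\mathrm{TP}(R)=|R|-\mathrm{FP}(R)$. The FDR of a selected model $\widehat S$ is $E\{\mathrm{FP}(\widehat S)/\max(|\widehat S|,1)\}$. We write $s$ for the number of nonzero coefficients and $\|\cdot\|$ for the Euclidean or operator norm.

### 2.1 Linear measurement error models

Suppose first that $\nu=0$ and $EX=0$. The corrected score
$$g(b)=W(Y-W^Tb)+\Sigma_{uu}b$$
has mean $\Sigma(\beta-b)$, where $\Sigma=\mathrm{cov}(X)$. Scale the data so that $aI\le\Sigma\le I$ for a known $a>0$.

Fix a level $q\in(0,1)$ and an integer $L\ge2$, and put $\delta=q/(3L)$. Hold out $\lfloor n/L\rfloor$ observations, from which we take $N=\lfloor n/(3L)\rfloor$ independent copies of $g$. From the remaining observations compute, by any method, a finite family $\mathcal R$ of nonempty candidate models and a pilot $b_0$ with $\|b_0\|^2\le1/a$. For instance, $\mathcal R$ may consist of the models along a corrected SCAD path.

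A *run* with batch size $m$ is the recursion
$$b_{l+1}=b_l+\bar g_l(b_l),\qquad l=0,\dots,L-1, \tag{2}$$
where each $\bar g_l$ averages $m$ unused copies of $g$. Its output $b_L$ is too noisy to test any one coefficient. But its bias is small in Euclidean norm, and its noise averages out across coordinates. The following steps exploit these two facts. Each of Steps 1–3 uses its own third of the copies.

**Step 1 (bias bound).** Let $\bar g,\bar g'$ be two independent averages of $m_0=\lfloor N/6\rfloor$ copies of $g(b_0)$. Set
$$D^2=2(\bar g^T\bar g')_++\frac{16\sqrt d}{am_0\delta},\qquad B=\frac{(1-a)^LD+n^{-1/2}}{a}.$$

**Step 2 (screening).** Perform one run with batch size $m_1=\lfloor N/(3L)\rfloor$, and call its output $\tilde b$. Using the iterates of this run and $t=\log(2Ld/\delta)$, set
$$M=\big(2\sqrt{t/m_1}+t/m_1\big)\sum_{l<L}(1+\|b_l\|^2)^{1/2}.$$

**Step 3 (counting).** Let $K$ and $J$ be the smallest odd integers with $K\ge1+2L\sqrt nM$ and $J\ge8\log(|\mathcal R|/\delta)$. Perform $J$ groups of $2K$ runs, with batch size $m_2=\lfloor N/(6KJL)\rfloor$. For $R\in\mathcal R$, put
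$$\tau=\tau_R=\max\big\{B\sqrt{L/|R|},\ 1/(L\sqrt n)\big\},\qquad R'=\{j\in R:|\tilde b_j|\le M+\tau\}.$$
Let $k\le K$ be the smallest odd integer not less than $1+2M/\tau$. With $T_k$ the Chebyshev polynomial, define
$$Q(x)=\Big\{\frac{\tau}{x}\,T_k\Big(\frac{x}{k\tau}\Big)\Big\}^2=\sum_{r=0}^{2k-2}q_rx^r. \tag{3}$$
From a group with outputs $b^{(1)},\dots,b^{(2K)}$, compute
$$A(R)=\sum_{j\in R'}\sum_rq_r\prod_{i=1}^rb^{(i)}_j. \tag{4}$$
Let $\bar A(R)$ be the median of (4) over the $J$ groups. Set
$$\widehat{\mathrm{FP}}(R)=\bar A(R)+2S\sqrt{|R|}+|R|/L,$$
where
$$S=\big[6\{1+L^2n\,v(m_2)\}\big]^K,\qquad v(m)=\frac{24L}{am}\Big(1+\frac{4d}m\Big)^L.$$
If some batch size is zero, set $\widehat{\mathrm{FP}}(R)=|R|$ instead.

**Step 4 (selection).** Among the candidates with $\widehat{\mathrm{FP}}(R)\le q(1-1/L)|R|$, let $\widehat S$ maximize $|R|-\widehat{\mathrm{FP}}(R)$. If there is no such candidate, let $\widehat S=\emptyset$.

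### 2.2 Partially linear measurement error models

For model (1), with $Z\in[0,1]$, we remove $\nu$ by differencing, in the spirit of Yatchew (1997). Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal bins. Call the first $N$ held-out observations anchors and the others the reserve. Match each anchor to the first unused reserve observation in its bin. If this fails for some anchor, set $\widehat{\mathrm{FP}}(R)=|R|$ for all $R$.

Let a tilde on a variable denote half its difference within a pair. We apply Steps 1–4 to
$$g(b)=\widetilde W(\widetilde Y-\widetilde W^Tb)+\tfrac12\Sigma_{uu}b\qquad\text{or}\qquad g(b)=\widetilde W^{(1)}(\widetilde Y-\widetilde W^{(2)T}b). \tag{5}$$
The second form uses two replicates and needs no knowledge of $\Sigma_{uu}$. Neither form needs smoothness of $E(X\mid Z)$. The theorems refer to this version, which covers the linear model by taking $Z$ uniform and independent of the data.

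### 2.3 Sampling properties

**Theorem 1.** *Suppose that conditions (a)–(c) in the Appendix hold. For all $n$, $d$ and $\beta$, and any method of producing $\mathcal R$ and $b_0$:*

*(A) (**Simultaneous bound**) With probability at least $1-q/L$, $\mathrm{FP}(R)\le\widehat{\mathrm{FP}}(R)$ for all $R\in\mathcal R$.*

*(B) (**FDR control**) The FDR of $\widehat S$ is at most $q$.*

For the power result we specify a pilot. Pair the observations that were not held out in the same way, with a third of them as anchors. Write the average of (5) over these pairs as $\hat c-\widehat\Gamma b$. Put $x_k=k\log(ed/k)/n$ and $x_0=0$. With $\|b\|_0$ the number of nonzero entries and $C_0$ a large absolute constant, take
$$b_0\in\arg\min_{\|b\|^2\le1/a}\big\{b^T\widehat\Gamma b-2\hat c^Tb+C_0a^{-2}x_{\|b\|_0}\big\}, \tag{6}$$
or $b_0=0$ if the pairing fails. This is corrected least squares with a penalty of the type in Birgé and Massart (2001).

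**Theorem 2.** *Suppose that conditions (a)–(d) hold, so that in particular $d/n\to\kappa\in(0,\infty)$ and the held-out fraction tends to zero. Fix $\gamma>0$.*

*(A) (**Sharpness**) For any pilot there is a sequence $\epsilon_n\to0$ such that, with probability tending to one, all $R\in\mathcal R$ with $|R|\ge d^{1/2+\gamma}$ satisfy*
$$\widehat{\mathrm{FP}}(R)\le\#\Big\{j\in R:|\beta_j|\le\epsilon_n\Big(\frac1{\sqrt n}+\frac{\|\beta-b_0\|}{\sqrt{|R|}}\Big)\Big\}+\epsilon_n|R|.$$

*(B) (**Oracle property**) Suppose also that $s\ge d^{1/2+\gamma}$, that the signal condition (e) holds, and that $b_0$ is given by (6). For every $\epsilon>0$, with probability tending to one,*
$$\mathrm{TP}(\widehat S)\ge\max\big\{\mathrm{TP}(R):R\in\mathcal R\cup\{\emptyset\},\ \mathrm{FP}(R)\le(q-\epsilon)|R|\big\}-\epsilon s.$$

The maximum in (B) is what a statistician who knew the true model could obtain from the same candidates. Condition (e) holds if all nonzero coefficients exceed $c\{\log(ed/s)/n\}^{1/2}$ in absolute value for some $c>0$, however small. It therefore allows signals far too weak for consistent selection.

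### 2.4 Issues related to implementation

*Choice of the pilot.* Steps 1–4 take time polynomial in $n$, $d$ and $|\mathcal R|$, whereas (6) is a subset search. The proof of Theorem 2(B) uses only $\|b_0-\beta\|^2=O_p(x_s)$, so any pilot with this rate will do. Since $\|\beta\|$ is bounded, $b_0=0$ suffices when $s$ is proportional to $d$.

*Choice of the constants.* Conditions (b) and (c) require known bounds. These may be conservative by any fixed factor without affecting either theorem.

*Unknown link.* Liang and Li close by asking about generalized partially linear models. Suppose that $E(Y\mid X,Z)$ is an unknown strictly increasing function of $\nu_0(Z)+X^T\beta_0$, and that $X$ given $Z$ is normal with constant covariance. By the argument of Brillinger (1982), $\beta=\{E\,\mathrm{cov}(X\mid Z)\}^{-1}E\,\mathrm{cov}(X,Y\mid Z)$ is a positive multiple of $\beta_0$. Model (1) then holds with $\nu(Z)=E(Y-X^T\beta\mid Z)$. Whenever this representation satisfies their conditions, both theorems apply to the support of $\beta_0$.

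## 3 A lower bound for small models

Theorem 2 requires many active variables, which reverses the usual role of sparsity. The requirement is not an artifact of the procedure.

**Theorem 3.** *Fix $\gamma,q\in(0,1/2)$ and let $d/n\to\kappa\in(0,\infty)$. There is a constant $a=a(\gamma,\kappa)>0$ such that, for any $1\le s\le d^{1/2-\gamma}$, the following holds with a known diagonal $\Sigma_{uu}$.*

*Let $\widehat S$ be any procedure, based on one measurement per subject, whose FDR is at most $q$ in all normal linear models that satisfy (a)–(c) with this $\Sigma_{uu}$. Then there is such a model, with*
$$\beta_j=n^{-1/2+\gamma/4}\quad(j\le s),\qquad\beta_j=0\quad(j>s),$$
*in which $P(\widehat S\ne\emptyset)\le2q+o(1)$. In the same model, thresholding the sample covariances between $Y$ and the error-prone covariates recovers the support with probability tending to one.*

Thus a sparse model may be easy to find and impossible to certify. When $\kappa<1$ the obstruction is due to measurement error, since with $X$ observed, Bonferroni-adjusted $t$-tests would find these signals.

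## 4 Discussion

In proportional dimension and under the stated bounds, FDR control costs asymptotically no power once the number of active variables exceeds $d^{1/2+\gamma}$. Below $d^{1/2-\gamma}$, some additional assumption, such as a known sparsity bound or high reliability, is needed.

The results have three limitations. First, the convergence in Theorem 2 is very slow. At ordinary sample sizes the procedure is valid but will typically select nothing, so the theorem establishes what is attainable and does not supply a practical method. Second, the oracle is restricted to the same candidates, computed from a fraction $1-1/L$ of the sample. Third, the constant $a$ in Theorem 3 depends on $\gamma$. We have not determined the critical exponent for a given reliability.

## Appendix

We use the following regularity conditions.

(a) The observations are independent copies from (1), with $Z\in[0,1]$, $E(\varepsilon\mid Z)=0$ and $E(X\varepsilon)=0$. The error $U$ has mean zero and is independent of $(X,Y,Z)$. Either $\Sigma_{uu}$ is known, or there are two replicates, with $U^{(1)}$, $U^{(2)}$ and $(X,Y,Z)$ mutually independent.

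(b) For $V=(W^T,Y)^T$, formed from any one replicate, $E\exp[\{u^T(V-EV)\}^2]\le2$ for all unit vectors $u$. Also $|\nu(z)-\nu(z')|\le|z-z'|$.

(c) $E\,\mathrm{cov}(X\mid Z)\ge2aI$ for a known $a\in(0,1)$.

(d) The constants $a,q$ are fixed and $d/n\to\kappa\in(0,\infty)$. The density of $Z$ is bounded below by a fixed positive constant, and $|\mathcal R|$ is at most a fixed power of $n$. Finally, $L\to\infty$ with $L\log L=o(\log\log n)$.

(e) For every sequence $\epsilon_n\to0$, $\#\{j:0<|\beta_j|\le\epsilon_n\sqrt{\log(ed/s)/n}\}=o(s)$.

Any known sub-Gaussian and Lipschitz bounds reduce to (b) on dividing $W$ and $Y$ by a common constant. This leaves $\beta$ unchanged.

We analyze the pairing as if the reserve were an infinite sequence. The pairs are then independent and identically distributed. The members of a pair are conditionally independent given their bin, and each has the law of one observation. The actual procedure coincides with this one unless the pairing fails, in which case Theorem 1 is trivial. Under (d), every bin has expected anchor count at least a constant times $\sqrt n/L$, and expected reserve count at least twice its expected anchor count. By Chernoff's bound the pairing succeeds with probability tending to one. The same holds for the pairing in (6).

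**Lemma 1.** *Under (a)–(c), the score (5) satisfies $Eg(b)=\Sigma(\beta-b)+\eta=\Sigma(\beta^*-b)$, where*
$$aI\le\Sigma\le I,\qquad\|\eta\|\le n^{-1/2},\qquad\max(\|\beta\|^2,\|\beta^*\|^2)\le1/a.$$
*If $\xi$ is the centered average of $m$ copies of $g(b)$ and $\|u\|\le1$, then $\mathrm{var}(u^T\xi)\le2(1+\|b\|^2)/m$, and for $t>0$,*
$$P\big\{|u^T\xi|>(1+\|b\|^2)^{1/2}(2\sqrt{t/m}+t/m)\big\}\le2e^{-t}. \tag{A.1}$$

*Proof.* By convexity, the half differences satisfy the exponential bound in (b). Their unit linear forms therefore have second moment at most one. Put $\Sigma=E\widetilde X\widetilde X^T=\frac12E\,\mathrm{cov}(X\mid\text{bin})$. Then $aI\le\Sigma\le I$.

Since $E(X\varepsilon)=0$ and $E(\varepsilon\mid\text{bin})=0$, we have $E\widetilde X\tilde\varepsilon=0$. Hence the formula for the mean holds with $\eta=E\widetilde X\tilde\nu$, and $|\tilde\nu|\le n^{-1/2}$ gives $\|\eta\|\le n^{-1/2}$. The vector $\beta^*=\beta+\Sigma^{-1}\eta$ is the least squares coefficient of $\widetilde Y$ on $\widetilde X$, so $a\|\beta^*\|^2\le E\widetilde Y^2\le1$. Similarly $2a\|\beta\|^2\le E\,\mathrm{var}(Y\mid Z)\le1$.

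Up to an additive constant, $u^Tg(b)/(1+\|b\|^2)^{1/2}$ is a product $xy$ with $Ee^{x^2}\le2$ and $Ee^{y^2}\le2$. Thus $Ee^{|xy|}\le2$ and $E|xy|^r\le r!$. The variance bound follows. Bernstein's inequality (Boucheron, Lugosi and Massart, 2013, Theorem 2.10), with variance factor $2m$ and scale $1$, gives (A.1). ∎

**Lemma 2.** *Given $b_0$, a run with batch size $m$ satisfies*
$$Eb_L=\theta:=\beta^*-(I-\Sigma)^L(\beta^*-b_0),\qquad\mathrm{cov}(b_L)\le v(m)I,$$
*and $E(1+\|b_l\|^2)\le(12/a)(1+4d/m)^l$ for $l\le L$.*

*Proof.* We have $b_{l+1}-\beta^*=(I-\Sigma)(b_l-\beta^*)+\xi_l$, where $\xi_l$ has conditional mean zero given the past. Hence
$$b_L-\theta=\sum_{l<L}(I-\Sigma)^{L-1-l}\xi_l. \tag{A.2}$$
Put $E_l=E\|b_l-\beta^*\|^2+3/(2a)$. Then $E_0\le6/a$ and $E(1+\|b_l\|^2)\le2E_l$. Lemma 1 gives $E\xi_l\xi_l^T\le(4E_l/m)I$, so $E_{l+1}\le(1+4d/m)E_l$. The terms of (A.2) are uncorrelated, which gives the covariance bound. ∎

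Note that $\theta$ does not depend on the batch size.

**Lemma 3.** *For $|x|\le k\tau$, the polynomial (3) satisfies*
$$(1-x^2/\tau^2)_+\le Q(x)\le\min(1,\tau^2/x^2).$$
*Moreover, $\sum_r|q_r|(k\tau)^r\le6^k$.*

*Proof.* Write $x=k\tau\sin\phi$. Since $k$ is odd,
$$Q(x)=\frac{\sin^2k\phi}{k^2\sin^2\phi}=1-\frac2{k^2}\sum_{i,i'=1}^k\sin^2\{(i-i')\phi\}.$$
This gives nonnegativity and the upper bound. The inequality $|\sin j\phi|\le|j\sin\phi|$ gives $Q(x)\ge1-(k^2-1)\sin^2\phi/3\ge1-x^2/\tau^2$. By the Chebyshev recurrence, the absolute coefficients of $T_k$ sum to at most $(1+\sqrt2)^k$, and $(1+\sqrt2)^2<6$. ∎

**Lemma 4.** *Let $\zeta$ be a standard normal vector, and let $h$ be a $\Lambda$-Lipschitz map into $\mathbb R^n$ with $\Lambda<1$. The chi-squared divergence of the mixture $E_\zeta N\{h(\zeta),I\}$ from $N\{Eh(\zeta),I\}$ is at most $(1-\Lambda^4)^{-n/2}-1$.*

*Proof.* Let $h_1,h_2$ be independent copies of $h(\zeta)-Eh(\zeta)$, and let $z\sim N(0,I_n)$ be independent of them. Gaussian concentration gives $Ee^{x^Th_1}\le e^{\Lambda^2\|x\|^2/2}$ for all $x$. One plus the divergence equals
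$$Ee^{h_1^Th_2}\le Ee^{\Lambda^2\|h_1\|^2/2}=Ee^{\Lambda z^Th_1}\le Ee^{\Lambda^4\|z\|^2/2}=(1-\Lambda^4)^{-n/2}.\qquad∎$$

### A.1 Proof of Theorem 1

Condition on $\mathcal R$ and $b_0$. We exclude three events, each of probability at most $\delta$.

*The bias bound.* Let $\mu=\Sigma(\beta^*-b_0)$ and $w=4/(am_0)$. By Lemma 1, $\bar g^T\bar g'$ has mean $\|\mu\|^2$ and variance at most $2w\|\mu\|^2+dw^2$. By Chebyshev's inequality, with probability at least $1-\delta$,
$$\big|\bar g^T\bar g'-\|\mu\|^2\big|\le\{(2w\|\mu\|^2+dw^2)/\delta\}^{1/2}\le\|\mu\|^2/2+2w\sqrt d/\delta.$$
On this event,
$$\|\mu\|^2\le D^2\le3\|\mu\|^2+8w\sqrt d/\delta. \tag{A.3}$$
It follows that $\|\theta-\beta\|\le(1-a)^L\|\mu\|/a+\|\eta\|/a\le B$. Hence, for every $R$,
$$\|\theta-\beta\|^2/\tau_R^2\le|R|/L. \tag{A.4}$$

*The screening run.* Apply (A.1), conditionally on the past, to each coordinate of each term of (A.2). A union bound over the $Ld$ cases shows that $\max_j|\tilde b_j-\theta_j|\le M$ with probability at least $1-\delta$. On this event $|\theta_j|\le2M+\tau\le k\tau$ for $j\in R'$, and $|\theta_j|>\tau$ for $j\in R\setminus R'$. Put $\psi_j=Q(\theta_j)1\{j\in R'\}$. By Lemma 3,
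$$(1-\theta_j^2/\tau^2)_+\le\psi_j\le\min(1,\tau^2/\theta_j^2),\qquad j\in R. \tag{A.5}$$

*The counting runs.* Condition further on Steps 1 and 2, and suppose that the two events above hold. The runs in a group are independent, with mean $\theta$. Therefore $EA(R)=\sum_{j\in R}\psi_j$.

Let $\Omega$ be the covariance matrix of one output, and restrict $\theta$ and $\Omega$ to $R'$. With $\circ$ denoting entrywise powers,
$$\mathrm{var}\Big(\sum_{j\in R'}\prod_{i\le r}b_j^{(i)}\Big)=\sum_{j,j'}\big\{(\theta_j\theta_{j'}+\Omega_{jj'})^r-(\theta_j\theta_{j'})^r\big\}=\sum_{i=1}^r\binom ri(\theta^{\circ(r-i)})^T\Omega^{\circ i}\theta^{\circ(r-i)}.$$
The matrix $\Omega^{\circ i}$ is a principal submatrix of $\Omega^{\otimes i}$, so its norm is at most $v(m_2)^i$. The variance is therefore at most
$$|R|\{k^2\tau^2+v(m_2)\}^r\le|R|(k\tau)^{2r}\{1+L^2nv(m_2)\}^r.$$
Minkowski's inequality and Lemma 3 show that $A(R)$ has standard deviation at most $S\sqrt{|R|}$.

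Each group misses its mean by more than twice this amount with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-J/8}\le\delta/|\mathcal R|$. So, with conditional probability at least $1-\delta$,
$$\Big|\bar A(R)-\sum_{j\in R}\psi_j\Big|\le2S\sqrt{|R|}\quad\text{for all }R\in\mathcal R. \tag{A.6}$$

*Conclusion.* By (A.4) and (A.5),
$$\sum_{j\in R}\psi_j\ge\sum_{j\in R:\,\beta_j=0}\Big\{1-\frac{(\theta_j-\beta_j)^2}{\tau^2}\Big\}\ge\mathrm{FP}(R)-\frac{|R|}L.$$
With (A.6) this proves (A), because $3\delta=q/L$. On the event in (A), the false discovery proportion of $\widehat S$ is at most $q(1-1/L)$. Off that event it is at most one. This proves (B). ∎

### A.2 Proof of Theorem 2

*Part (A).* Under (d), $n/m_1=O(L^2)$. Lemma 2 gives
$$E(L\sqrt nM)\le L^{O(L)}\sqrt{\log n}=(\log n)^{1/2+o(1)}.$$
By Markov's inequality, $K\le(\log n)^{2/3}$ with probability tending to one. As $J=O(\log n)$, we then have $n/m_2\le(\log n)^2$ for large $n$. In particular all batch sizes are positive, and
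$$\log S=O(KL\log\log n)=o(\log n).$$

Work also on the three events of Section A.1. By (A.4), at most $|R|/L$ indices have $|\theta_j-\beta_j|>\tau$. Any other index with $|\beta_j|>2\sqrt L\tau$ has $|\theta_j|\ge\sqrt L\tau$, and so $\psi_j\le1/L$ by (A.5). Hence
$$\widehat{\mathrm{FP}}(R)\le\#\{j\in R:|\beta_j|\le2\sqrt L\,\tau_R\}+3|R|/L+4S\sqrt{|R|}.$$
The last two terms are $o(|R|)$, uniformly over $|R|\ge d^{1/2+\gamma}$. From (A.3) and $\|\mu\|\le\|\beta-b_0\|+n^{-1/2}$,
$$2\sqrt L\,\tau_R\le C\Big\{L(1-a)^L\frac{\|\beta-b_0\|}{\sqrt{|R|}}+\frac{L^2d^{1/4}}{\sqrt{n|R|}}+\frac1{\sqrt{Ln}}\Big\},$$
where $C$ depends on $a$ and $q$. Since $L(1-a)^L$, $L^2d^{-\gamma/2}$ and $L^{-1/2}$ all tend to zero, (A) follows.

*The pilot.* Let $c=E\hat c=\Sigma\beta+\eta$. For fixed unit vectors $u,u'$, both $u^T(\widehat\Gamma-\Sigma)u'$ and $u^T(\hat c-c)$ are centered averages, over a number of pairs of order $n$, of products as in Lemma 1.

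Consider vectors supported on the union of the true support and a set of size $k$. There are at most $e^{nx_k}$ such sets, and each unit sphere has a $1/4$-net of size at most $9^{k+s}$. Apply Bernstein's inequality with $t=Cn(x_k+x_s)$ and sum over $k$, noting that $k\le nx_k$. With probability tending to one, both forms are bounded in absolute value by $C(\sqrt x+x)$, where $x=x_k+x_s$, for all $k$ and all such unit vectors.

Let $k=\|b_0\|_0$ and $\Delta=b_0-\beta$. Compare the criterion (6) at $b_0$ and at $\beta$. Using $\|b_0+\beta\|\le2a^{-1/2}$ and $\|\eta\|\le\sqrt x$, we obtain
$$a\|\Delta\|^2\le C_0a^{-2}(x_s-x_k)+Ca^{-1/2}(\sqrt x+x)\|\Delta\|.$$
Since $\|\Delta\|\le2a^{-1/2}$, the last term is at most $a\|\Delta\|^2/2+C_1a^{-2}x$ for an absolute constant $C_1$. If $C_0\ge C_1$, then $\|\Delta\|^2\le4C_0a^{-3}x_s$. Thus $\|\Delta\|^2=O_p(x_s)$.

*Part (B).* Let $R^*$ attain the oracle maximum. There is nothing to prove if $\mathrm{TP}(R^*)\le\epsilon s$. Otherwise $\epsilon s\le|R^*|\le s/(1-q)$, and part (A), with $\gamma/2$ in place of $\gamma$, applies to $R^*$. Its threshold is $o_p[\{\log(ed/s)/n\}^{1/2}]$, so condition (e) gives
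$$\widehat{\mathrm{FP}}(R^*)\le\mathrm{FP}(R^*)+o_p(s).$$
Thus $R^*$ is eligible in Step 4 with probability tending to one. By Theorem 1(A), again with probability tending to one,
$$\mathrm{TP}(\widehat S)\ge|\widehat S|-\widehat{\mathrm{FP}}(\widehat S)\ge|R^*|-\widehat{\mathrm{FP}}(R^*)\ge\mathrm{TP}(R^*)-\epsilon s.\qquad∎$$

### A.3 Proof of Theorem 3

We construct two mixtures of normal models that have disjoint supports but nearly the same distribution of the data. The notation is local to this subsection.

*The design.* Let $p=\lfloor d/3\rfloor$, and let $r\le1/2$ be a small constant, chosen below. Give the first $s+p-1$ covariates error variance $1-r$, and the others no error. Put $v=s^{-1/2}(e_1+\dots+e_s)$.

Let $\mathcal E_1$ have orthonormal basis $v,e_{s+1},\dots,e_{s+p-1}$, and let $\mathcal E_2$ be spanned by the next $p$ coordinates. Identify both spaces with $\mathbb R^p$, so that $v$ is the first basis vector of $\mathcal E_1$. On the orthogonal complement of $\mathcal E_1\oplus\mathcal E_2$, take $\beta=0$ and let $W$ be standard normal and independent of all else. That part can be ignored. Writing $\beta=(\beta_{[1]},\beta_{[2]})$, the first $s$ original coefficients vanish exactly when $v^T\beta_{[1]}=0$.

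Let $G$ be a $p\times p$ matrix of independent $N(0,1/p)$ entries. Put $H=G^TG$ and $\rho^2=r/\{16(1-r)\}$. Given $G$, let
$$W_{[1]}\sim N(0,I),\qquad W_{[2]}\mid W_{[1]}\sim N(\rho GW_{[1]},I),\qquad Y\mid W\sim N(\alpha^TW,1).$$
We use the standard bounds $P(\|G\|>3)\le e^{-p/2}$ and $E\|G\|^j\le C^j$ for $j\le p$.

Suppose that $\|G\|\le3$. Then $\Sigma_w=\mathrm{cov}(W)$ has norm at most $(7/4)^2$, and
$$\Sigma_x=\Sigma_w-\Sigma_{uu}=\begin{pmatrix}rI&\rho G^T\\ \rho G&I+\rho^2GG^T\end{pmatrix}.$$
The Schur complement of the lower block is $r(I+\rho^2H)^{-1}(I-H/16)\ge rI/4$. Block factorization then gives $\Sigma_x\ge rI/16$. The equation $\Sigma_x\beta=\Sigma_w\alpha$ reads
$$\alpha_{[1]}=r(I-H/16)\beta_{[1]},\qquad\alpha_{[2]}=\beta_{[2]}+(1-r)\rho G\beta_{[1]}. \tag{A.7}$$
If $\|\alpha\|=o(1)$, then $(W,Y)$ follows a normal measurement error model with this $\beta$ and with $\mathrm{var}(\varepsilon)=1+o(1)$. After all variables are divided by 4, conditions (a)–(c) hold for large $n$ with $a=r/512$.

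*A hidden direction.* Let $k=\lfloor c\log n\rfloor$. Finitely many factors $C^k$, with $C$ absolute, occur below. Choose $c=c(\gamma)$ so that each is at most $n^{\gamma/8}$. With $G'$ an independent copy of $G$ and $\mathrm i^2=-1$, define
$$u(G)=E_{G'}\big[\{(G+\mathrm iG')^T(G+\mathrm iG')\}^k\big]v.$$
This operation replaces each monomial in $H^kv$ by the corresponding product of monic Hermite polynomials for $N(0,1/p)$. So $u$ is real, and its coordinates lie in the Wiener chaos of order $2k$. The moment bounds give $E\|u\|^4\le C^k$. On $\{\|G\|\le3\}$, they also show that $u$ is bounded by $C^k$ and is $C^k$-Lipschitz in the Frobenius norm. The same is true of
$$F(G)=v^T(I-H/16)^{-1}u(G).$$
Let a bar denote composition with the Frobenius projection onto the convex set $\{\|G\|\le3\}$. Then $\bar u$ and $\bar F$ obey these bounds everywhere.

We next bound $\bar F$ from below. A normal monomial and a product of Hermite polynomials have a nonnegative inner product, so $E(v^TH^lu)\ge0$ for all $l$. Since $H^kv-u$ has degree less than $2k$,
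$$E(v^TH^ku)=E\|u\|^2\ge1.$$
For the last inequality, note that the coordinates of $u$ contain $p^{2k}$ Hermite products in total. Each has second moment at least $p^{-2k}$, and all cross moments are nonnegative.

With $\ell=\lceil\log^2n\rceil$, it follows that $F_0=\sum_{l\le\ell}16^{-l}v^TH^lu$ has mean at least $16^{-k}$. Splitting on the event $\{\|G\|\le3\}$,
$$|E\bar F-EF_0|\le C^k(9/16)^\ell+C^\ell e^{-p/4}=o(16^{-k}).$$
The Gaussian Poincaré inequality gives $\mathrm{var}(\bar F)\le C^k/p$. Hence
$$\mathcal G=\{\|G\|\le3,\ F\ge16^{-k}/2\}$$
has probability tending to one.

*The two mixtures.* Put $t=\sqrt s\,n^{-1/2+\gamma/4}=O(n^{-1/4-\gamma/4})$. Let $\alpha^1$ be given by (A.7) with $\beta=(tv,0)$, evaluated at the projection of $G$. Put
$$\alpha^0=\alpha^1-(\lambda\bar u,0),\qquad\lambda=\frac{tr}{\max(\bar F,16^{-k}/2)}.$$
Each of $\alpha^0,\alpha^1,\lambda$ is bounded by $tC^k=o(1)$ and is $tC^k$-Lipschitz in $G$.

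On $\mathcal G$, the model with $\alpha^1$ has exactly the coefficients stated in the theorem. By (A.7), the model with $\alpha^0$ has $v^T\beta_{[1]}=t-\lambda F/r=0$, so its first $s$ variables are inactive. Let $P_0,P_1$ be the laws of the sample, averaged over $G$.

*The mixtures are close.* The design $\mathbf W=(\mathbf W_1,\mathbf W_2)$ has the same law under $P_0$ and $P_1$. With probability tending to one, $\|\mathbf W\|^2\le C_\kappa p$, where $C_\kappa$ depends only on $\kappa$.

Given $\mathbf W$, the matrix $G$ is normal with covariance at most $I/p$. Apply Lemma 4 to $h=\mathbf W\alpha^j$, with $\Lambda=O(tC^k)=O(n^{-1/4-\gamma/8})$. Since $n\Lambda^4\to0$, the conditional law of the responses under $P_j$ is within $o_p(1)$, in total variation, of $N\{\mathbf WE(\alpha^j\mid\mathbf W),I\}$. It remains to compare the two means.

Fix $\mathbf W_1$, and rotate the rows of $G$ into the basis of right singular vectors of $\mathbf W_1$. This preserves the order of a chaos. The matrix $\mathbf W_2$ now amounts to independent noisy normal observations of the entries of $G$, each with correlation at most $\varrho=\rho\|\mathbf W_1\|/\sqrt p$. For standard normal $x,y$ with correlation $\omega$, the Hermite polynomials satisfy $E\{\mathrm{He}_j(x)\mid y\}=\omega^j\mathrm{He}_j(y)$. Therefore
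$$E\big\{\|E(u\mid\mathbf W)\|^2\mid\mathbf W_1\big\}\le\varrho^{4k}E\|u\|^2.$$
With probability tending to one, $\varrho^2\le C_\kappa r$. Choose $r=r(\gamma,\kappa)$ so small that $(C_\kappa r)^k\le n^{-1/4}$ for large $n$. We also have $E\|u-\bar u\|\le C^ke^{-p/4}$ and, by the Poincaré inequality, $E|\lambda-E\lambda|\le tC^k/\sqrt p$. Consequently
$$\|\mathbf W_1E(\lambda\bar u\mid\mathbf W)\|=O_p\big\{\sqrt n\,tC^k(n^{-1/4}+p^{-1/2})\big\}=O_p(n^{-\gamma/8}).$$
Thus the total variation distance between $P_0$ and $P_1$ tends to zero.

*Conclusion.* Let $\mathcal A=\{1,\dots,s\}$. FDR control on $\mathcal G$ gives
$$E_0\frac{|\widehat S\cap\mathcal A|}{\max(|\widehat S|,1)}\le q+o(1),\qquad E_1\frac{|\widehat S\setminus\mathcal A|}{\max(|\widehat S|,1)}\le q+o(1).$$
The two ratios sum to $1\{\widehat S\ne\emptyset\}$, so $P_1(\widehat S\ne\emptyset)\le2q+o(1)$. The same bound then holds under $\alpha^1$ for at least one $G\in\mathcal G$.

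In that model, after rescaling, $\mathrm{cov}(W_j,Y)=r\beta_j/16$ for every error-prone covariate. The sample covariances have maximal error $O_p\{(\log n/n)^{1/2}\}$. Thresholding them at $n^{-1/2+\gamma/8}$ therefore recovers $\mathcal A$ with probability tending to one. ∎

## References

Barber, R. F. and Candès, E. J. (2015), "Controlling the False Discovery Rate via Knockoffs," *The Annals of Statistics*, 43, 2055–2085.

Belloni, A., Chernozhukov, V. and Kaul, A. (2017), "Confidence Bands for Coefficients in High Dimensional Linear Models with Error-in-variables," arXiv:1703.00469.

Belloni, A., Rosenbaum, M. and Tsybakov, A. B. (2017), "Linear and Conic Programming Estimators in High Dimensional Errors-in-variables Models," *Journal of the Royal Statistical Society, Series B*, 79, 939–956.

Benjamini, Y. and Hochberg, Y. (1995), "Controlling the False Discovery Rate: A Practical and Powerful Approach to Multiple Testing," *Journal of the Royal Statistical Society, Series B*, 57, 289–300.

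Birgé, L. and Massart, P. (2001), "Gaussian Model Selection," *Journal of the European Mathematical Society*, 3, 203–268.

Boucheron, S., Lug
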